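# A SHORT PROOF OF THE REGRET BOUNDS FOR CONTEXT-AWARE PREFERENCE BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a context-aware preference bandit, linear utilities are rescaled and shifted by known but unbounded amounts before they generate binary ratings or comparisons. Anonymous (2026) proved regret upper bounds for both kinds of feedback using score bins, startup learners, pilot samples, and a matrix Newton correction. We give a short, self-contained proof that a simpler learner with the same information attains these bounds. Each response is linearized around a forecast made just before it arrives. The bias of this step is controlled by the forecast's squared Hellinger error, and these errors have a small sum, so weighted ridge regression suffices. The proof covers both protocols and all tail rates, holds with high probability, and requires no knowledge of the tails. It also lowers the dimension exponents in the second term of each bound and removes the assumption of i.i.d. contexts.

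## 1 INTRODUCTION

People judge the same answer more or less strictly depending on the situation. Anonymous (2026), which we call the source paper, models this with $K$ arms, $d$-dimensional contexts, and a known scale and offset applied to the utilities before a logistic link. Its main result, Theorem 3.2, shows that a learner who does not know the tails of the scale and offset can guarantee, with high probability,

$$\mathrm{Reg}_{\rm pt}(T)\le\widetilde O\Big(\sqrt{dKT}+(dK)^{\frac{5\rho_{\rm pt}}{2(1+\rho_{\rm pt})}}T^{\frac1{1+\rho_{\rm pt}}}\Big),$$

$$\mathrm{Reg}_{\rm pr}(T)\le\widetilde O\Big(\sqrt{dKT}+d^{\frac{5\rho_{\rm pr}+2}{2(2+\rho_{\rm pr})}}K^{\frac{5\rho_{\rm pr}+4}{2(2+\rho_{\rm pr})}}T^{\frac1{2+\rho_{\rm pr}}}\Big)$$

for pointwise ratings and pairwise comparisons, respectively. The tail indices $\rho_{\rm pt},\rho_{\rm pr}>0$ are defined in Section 2.

Two obstacles shape that proof. First, the term $\sqrt{dKT}$ calls for confidence intervals with no dimension factor. Scalar concentration gives such intervals when the regression coefficients do not depend on the responses, but a fitted logistic Hessian does depend on them. The source paper therefore splits its samples between a pilot estimate and a Newton correction. Second, the curvature of the link varies across rounds by factors polynomial in $T$. The source paper therefore runs a separate learner, with its own startup phase, in each score bin.

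We handle both obstacles with one estimator. It corrects for curvature in the *response*, so that the design matrix never depends on the responses it is used to fit. Our contributions are as follows.

- **One ridge regression per accuracy level.** A scalar inequality turns logistic observations into linear observations with a small total bias. Explicit weights absorb both this bias and the varying curvature. The proof needs no pilot sample, confidence ellipsoid for a likelihood estimator, or comparison of Hessians.
- **No bins.** For each protocol, a single count converts the tail assumption into the regret exponent. Ratings need no startup learner. Comparisons need one fallback rule, governed by one counter and driven by the same type of forecast.
- **The full bounds, slightly improved.** In all three dimension exponents above, $5\rho$ becomes $4\rho$.

The source theorem is stated for its own algorithm, BinPilot. We prove its guarantees with a different learner and make no new claim about BinPilot. No lemma of the source paper and no existing regret or confidence theorem is used.

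**Comparison with related work.** The source paper contains the only earlier proof of these bounds that we know. Our description of it follows its main text, since its appendices were not available to us. Its estimator builds on Bae & Lee (2026), who obtain regret $\widetilde O(\kappa\sqrt{DT}+\kappa^{5/2}D^{5/2})$ in dimension $D$ with inverse curvature $\kappa$. Zhang et al. (2026) and Ben Yahmed et al. (2026) remove $\kappa$ from the leading term for comparisons, but their linear-model bounds have leading term $dK\sqrt T$ here. From the source paper we keep the common feature representation, the observation that elimination improves the curvature of comparisons, and the idea of balancing against a curvature-free learner.

Our other ingredients also have precedents. The accuracy levels are due to Auer (2002) and Chu et al. (2011). The weights adapt those of He et al. (2022) for corrupted linear bandits; see Kim et al. (2026) for a generalized linear version. The linearized response is the working response of Nelder & Wedderburn (1972), evaluated at a past-measurable estimate as in online one-step estimation (van der Laan & Lendle, 2014; Luedtke & van der Laan, 2016). Jun et al. (2017) also use online forecasts to build generalized linear confidence sets, with dimension-dependent radii. Lemma A.1 is a standard mixture bound (Zhang, 2006; Foster et al., 2018; 2021), and Lemma A.2 uses a familiar comparison with Hellinger distance (Birgé & Massart, 1998). The fallback is a version of the rule of Saha & Krishnamurthy (2022), written as inverse-gap weighting (Foster & Rakhlin, 2020). What we add is the treatment of linearization error as a corruption whose total size is bounded by the forecaster's error, and the short proof this permits.

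## 2 Preliminaries and Problem Formulation

**Notation.** Let $[n]=\{1,\dots,n\}$, $\|x\|_A=\sqrt{x^\top Ax}$, and $\sigma(u)=1/(1+e^{-u})$. We identify $p\in(0,1)$ with the law $p(1)=p$, $p(0)=1-p$, and put

$$H^2(p,q)=\sum_{r\in\{0,1\}}\big(\sqrt{p(r)}-\sqrt{q(r)}\big)^2.$$

Cauchy–Schwarz gives $(p-q)^2\le H^2(p,q)$. In a sequence of observations, $\mathbb E_{k-1}$ denotes expectation given the first $k-1$.

### 2.1 Problem Setup

There are $K\ge2$ arms with unknown parameters $\theta_i^\star\in\mathbb R^d$ satisfying $\|\theta_i^\star\|_2\le S$. Round $t\in[T]$ reveals a context $z_t$ with $\|z_t\|_2\le L$, a sensitivity $\alpha_t>0$, and an offset $\beta_t$. Arm $i$ has score $s_{t,i}=\alpha_t\langle z_t,\theta_i^\star\rangle+\beta_t$. The learner knows $d,K,T,L,S$ and a failure probability $\delta\in(0,1)$.

**Assumption 2.1 (Oblivious contexts).** The sequence $(z_t,\alpha_t,\beta_t)_{t\le T}$ is fixed before play.

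This covers the source model. There the contexts are i.i.d., each is independent of the earlier interaction, and the calibration is a function of the contexts. The whole sequence can therefore be drawn in advance and conditioned on.

**Feedback and regret.** Under pointwise feedback, playing arm $i$ returns a Bernoulli variable with mean $\sigma(s_{t,i})$. Under pairwise feedback, playing $(i,j)$ returns one with mean $\sigma(s_{t,i}-s_{t,j})$. A repeated pair is allowed, and the learner can simulate its response with a fair coin.

The *gap* of arm $i$ is $\max_j s_{t,j}-s_{t,i}$. The regret $\mathrm{Reg}_{\rm pt}(T)$ sums the gaps of the played arms, and $\mathrm{Reg}_{\rm pr}(T)$ sums the average gaps of the played pairs.

**Assumption 2.2 (Tails).** There are constants $a,b>0$ and $C_\alpha,C_\beta\ge1$, unknown to the learner, such that for all $x\ge0$,

$$|\{t:\alpha_t\ge x\}|\le C_\alpha Te^{-ax},\qquad |\{t:|\beta_t|\ge x\}|\le C_\beta Te^{-bx}.$$

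The tail indices are $\rho_{\rm pt}=ab/(a+LSb)$ and $\rho_{\rm pr}=a/(2LS)$. Write $\rho$ for the index of the protocol at hand, and set

$$D=dK,\qquad C=C_\alpha+C_\beta,\qquad M=\max\{2,\rho^{-1}\log(CT)\},\qquad \iota=\log(3T^2K^2/\delta).$$

For comparisons, take $C=C_\alpha$ instead. The notation $\widetilde O$ hides only a fixed polynomial in $C$, $M$, and $\log(DT/\delta)$.

## 3 The Algorithms

### 3.1 The common framework

Stack the parameters as $\Theta^\star=(\theta_1^\star,\dots,\theta_K^\star)\in\mathbb R^D$. This vector lies in the product $\mathcal B$ of $K$ balls of radius $S$. An action with feature $x$ has mean response $\sigma(\langle x,\Theta^\star\rangle+y_t)$, with $x$ and $y_t$ as in Table 1.

*Table 1: The representation of the two protocols, from the source paper.*

| Feedback | Action | Feature $x$ | Offset $y_t$ | Bound $h_t$ |
|---|---|---|---|---|
| Pointwise | $i$ | $\alpha_te_i\otimes z_t$ | $\beta_t$ | $LS\alpha_t+\lvert\beta_t\rvert$ |
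| Pairwise | $(i,j)$ | $\alpha_t(e_i-e_j)\otimes z_t$ | $0$ | $2LS\alpha_t$ |

Every feature of round $t$ and every $\Theta\in\mathcal B$ satisfy

$$|\langle x,\Theta\rangle+y_t|\le h_t,\qquad \|x\|_2\le h_t/S.\tag{1}$$

Moreover,

$$|\{t:e^{h_t}\ge\zeta\}|\le CT\zeta^{-\rho}\qquad\text{for all }\zeta>0.\tag{2}$$

This is trivial for $\zeta<1$ and immediate for comparisons. For ratings, $LS/a+1/b=1/\rho$, so $h_t\ge\log\zeta$ forces $a\alpha_t\ge\rho\log\zeta$ or $b|\beta_t|\ge\rho\log\zeta$.

By (2), every $h_t$ is at most $M$. Any learner thus has regret at most $2MT$, which is $\widetilde O(\sqrt{DT})$ if $T\le\max\{D,M\}$. We assume $T>\max\{D,M\}$ from now on. In particular, $\iota>4$.

**Forecasts.** A *forecaster* starts from the uniform prior on $\mathcal B$ and keeps the posterior $\mu$ given the observations passed to it. For a feature $x$ and offset $y$, it predicts

$$q(x,y)=\int\sigma(\langle x,\Theta\rangle+y)\,d\mu(\Theta).\tag{3}$$

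The prior is only a device: all guarantees hold for each fixed $\Theta^\star$.

**Parameter estimation.** An *estimator* with tolerance $\eta\in[\frac12\sqrt{D/T},\frac12]$ uses

$$\gamma=\min\Big\{\frac{\eta^2}{16\iota^2},\frac{\eta}{8D\iota}\Big\},\qquad\lambda=\frac{\gamma}{KS^2}.\tag{4}$$

It holds its own forecaster, a matrix $V$ initialized to $\lambda I$, and a vector $g$ initialized to $0$. A *request* $(\mathcal X,y,h)$ consists of some action features of a round, that round's offset, and a number $h\ge0$. The estimator responds in one of two ways.

1. **Answer.** If $\|x\|_{V^{-1}}\le1$ for all $x\in\mathcal X$, return $\widehat\Theta=V^{-1}g$.
2. **Explore.** Otherwise take the first $x\in\mathcal X$, in a fixed ordering of actions, with $\|x\|_{V^{-1}}>1$. Let $v$ be $\sigma^{-1}(q(x,y))$ clipped to $[-h,h]$. Play the action, observe $R$, and set
$$Y=v+\frac{R-\sigma(v)}{\sigma'(v)},\qquad\kappa=4(3+h)e^h,\qquad w=\frac{\gamma}{\kappa\|x\|_{V^{-1}}}.\tag{5}$$
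Add $wxx^\top$ to $V$, add $w(Y-y)x$ to $g$, and pass $(x,y,R)$ to the forecaster.

Call a request *valid* if $|\langle x,\Theta^\star\rangle+y|\le h\le M$ for all $x\in\mathcal X$. Call an answer *accurate* if $|\langle x,\widehat\Theta-\Theta^\star\rangle|\le\eta$ for all $x\in\mathcal X$.

**Lemma 3.1 (Confidence and exploration).** *Give an estimator a fixed sequence of at most $T$ valid requests.*

*(a) With probability at least $1-(1+2TK^2)e^{-\iota}$, all its answers are accurate.*

*(b) The sum of $e^{-h}$ over the requests on which it explores is $\widetilde O(D/\eta^2+D^2/\eta)$.*

The proof is in Appendix A.

**Action selection.** Let $J=\max\{1,\lceil\frac12\log_2(T/D)\rceil\}$. Level $\ell\in[J]$ has one estimator with tolerance $\eta_\ell=2^{-\ell}$, so that $\frac12\sqrt{D/T}<\eta_J\le\sqrt{D/T}$. The levels share no observations.

> **Algorithm 1** Elimination for one round
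>
> Set $\mathcal A=[K]$. For $\ell=1,\dots,J$:
>
> 1. Let $\mathcal X$ contain the features of all actions that use only arms in $\mathcal A$. Put $h=2$ if feedback is pairwise and $\ell\ge2$, and $h=h_t$ otherwise.
> 2. Send $(\mathcal X,y_t,h)$ to level $\ell$. If it explores, end the round.
> 3. Otherwise compute $\widehat s_i=\alpha_t\langle z_t,\widehat\theta_i\rangle$ from its answer, and keep the arms $i\in\mathcal A$ with $\widehat s_i\ge\max_{j\in\mathcal A}\widehat s_j-2\eta_\ell$.
>
> If no level explores, play any remaining arm $i$, or the pair $(i,i)$.

### 3.2 Pointwise and pairwise algorithms

The **pointwise learner** runs Algorithm 1 on every round.

The **pairwise learner** also has a fallback rule, with a separate forecaster. Suppose $k-1$ earlier rounds used the fallback. Round $t$ uses it if

$$K\sqrt{dk}\le D^2e^{h_t},\tag{6}$$

and runs Algorithm 1 otherwise. On the $k$th fallback round, let $G_{ij}$ be the forecast for the pair $(i,j)$ minus $\frac12$, and put $\epsilon_k=\sqrt{d/k}$. Choose a positive probability vector $\pi$ with

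$$(G\pi)_i+\epsilon_k/\pi_i=K\epsilon_k\qquad\text{for all }i\in[K].\tag{7}$$

Appendix B.2 shows that one exists. Draw both arms independently from $\pi$, and pass the observation to the fallback's forecaster.

**Theorem 3.2 (Regret upper bounds).** *Under Assumptions 2.1 and 2.2, for every $\delta\in(0,1)$, the two learners satisfy the following bounds, each with probability at least $1-\delta$:*

$$\mathrm{Reg}_{\rm pt}(T)\le\widetilde O\Big(\sqrt{dKT}+(dK)^{\frac{2\rho_{\rm pt}}{1+\rho_{\rm pt}}}T^{\frac1{1+\rho_{\rm pt}}}\Big),$$

$$\mathrm{Reg}_{\rm pr}(T)\le\widetilde O\Big(\sqrt{dKT}+d^{\frac{2\rho_{\rm pr}+1}{2+\rho_{\rm pr}}}K^{\frac{2\rho_{\rm pr}+2}{2+\rho_{\rm pr}}}T^{\frac1{2+\rho_{\rm pr}}}\Big).$$

The proof is in Appendix B.

*Remark 3.1 (Strength).* The powers of $T$ are those of the source theorem, and no power of $d$ or $K$ is larger. Both source bounds therefore follow for all parameter values. Neither learner uses $a,b,C_\alpha,C_\beta$, or $M$.

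*Remark 3.2 (Computation).* Like the source theorem, Theorem 3.2 concerns regret only. Our learners evaluate the integrals (3) against log-concave posteriors, whereas BinPilot uses convex optimization after its EXP4.P startups. We claim no improvement in running time.

## 4 Conclusion

Linearizing each response around an online forecast reduces calibrated logistic feedback to linear regression with a small total bias. One confidence lemma then serves both protocols, and each tail exponent comes from a single count. We have not determined whether the dimension exponents in the second terms are optimal.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## A Confidence Analysis

We use one standard concentration inequality. If $\xi_1,\dots,\xi_n$ are martingale differences with $|\xi_k|\le1$, then with probability at least $1-e^{-\iota}$,

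$$\sum_k\xi_k\le\iota+\sum_k\mathbb E_{k-1}\xi_k^2.\tag{8}$$

Indeed, $e^\xi\le1+\xi+\xi^2$ on $[-1,1]$, so $\exp\sum_k(\xi_k-\mathbb E_{k-1}\xi_k^2)$ has mean at most one, and Markov's inequality applies.

### A.1 Forecasting and linearization

**Lemma A.1 (Total forecast error).** *Suppose a forecaster receives a fixed number $n\le T$ of observations from the model, with actions that may be adaptive and randomized. Let $p_k$ and $q_k$ be the true mean and the forecast of the $k$th response. With probability at least $1-e^{-\iota}$,*

$$\Sigma:=\sum_{k\le n}\mathbb E_{k-1}H^2(p_k,q_k)\le4D\iota.$$

*Proof.* Let $Z=\prod_kq_k(R_k)/p_k(R_k)$. By Bayes' rule, the numerator is the prior average of the likelihood. The set $\Theta^\star+T^{-2}(\mathcal B-\Theta^\star)\subseteq\mathcal B$ has prior mass $T^{-2D}$. On this set, (1) shows that every logit is within $2M/T^2\le2/T$ of its true value. The log-likelihood of a response is 1-Lipschitz in its logit, so $Z\ge e^{-2}T^{-2D}$.

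On the other hand,

$$\mathbb E_{k-1}\sqrt{q_k(R_k)/p_k(R_k)}=1-\tfrac12\mathbb E_{k-1}H^2(p_k,q_k)\le\exp\big(-\tfrac12\mathbb E_{k-1}H^2(p_k,q_k)\big).$$

Hence $\mathbb E[\sqrt Z\,e^{\Sigma/2}]\le1$. By Markov's inequality, with probability at least $1-e^{-\iota}$,

$$\Sigma\le2\iota-\log Z\le2\iota+2+2D\log T\le4D\iota.\qquad\square$$

**Lemma A.2 (Linearization).** *Let $|u|,|v|\le h$, $p=\sigma(u)$, $q=\sigma(v)$, and $R\sim\mathrm{Bernoulli}(p)$. Then $Y$ and $\kappa$ in (5) satisfy*

$$|Y-\mathbb EY|\le\kappa,\qquad\operatorname{Var}Y\le2\kappa+2\kappa^2H^2(p,q),\qquad|\mathbb EY-u|\le\kappa H^2(p,q).$$

*Proof.* The variable $Y-v$ equals $1/q(1)$ if $R=1$ and $-1/q(0)$ if $R=0$. Also

$$1/q(0)+1/q(1)=2+e^v+e^{-v}\le4e^h.$$

This gives the first claim. The second follows from $\operatorname{Var}Y\le\sum_rp(r)/q(r)^2$ and $p(r)\le2q(r)+2(\sqrt{p(r)}-\sqrt{q(r)})^2$.

For the third, put $\omega_r=p(r)/q(r)$ and $\psi(\omega)=\omega-1-\log\omega\ge0$. Since $\mathbb EY-v=\omega_1-\omega_0$ and $u-v=\log\omega_1-\log\omega_0$,

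$$\mathbb EY-u=\psi(\omega_1)-\psi(\omega_0).$$

For $s>0$ we have $\log s\le s-1\le s\log s$. The first inequality for $s\ge1$, and the second for $s<1$, give $|\log s|\le|s-1|(1+|\log s|)$. Thus

$$\psi(s^2)=(s-1)^2+2(s-1-\log s)\le(s-1)^2+2(s-1)\log s\le(3+|\log s^2|)(s-1)^2.$$

Finally, $|\log\omega_r|\le\log(\sigma(h)/\sigma(-h))=h$. Therefore

$$\psi(\omega_r)\le\frac{3+h}{q(r)}\big(\sqrt{p(r)}-\sqrt{q(r)}\big)^2\le\kappa\big(\sqrt{p(r)}-\sqrt{q(r)}\big)^2.$$

Summing over $r$ finishes the proof. $\square$

### A.2 Proof of Lemma 3.1

Give the quantities of the $k$th exploration the subscript $k$. Let $V_k$ be the matrix just before that exploration, and let $u_k=\langle x_k,\Theta^\star\rangle+y_k$. Neither the exploration rule nor the weights involve a response. Hence the exploration times and all $x_k,\kappa_k,w_k,V_k$ are **deterministic**.

**(a)** The quantity $H_k^2=H^2(\sigma(u_k),\sigma(v_k))$ is determined by the first $k-1$ responses. The function $H^2(p,\cdot)$ is convex and vanishes at $p$, so clipping a forecast to an interval containing $p$ cannot increase its error. By Lemma A.1 and (4), outside an event of probability $e^{-\iota}$,

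$$\gamma\sum_kH_k^2\le4D\iota\gamma\le\eta/2.\tag{9}$$

Fix an answered request and a feature $x$ in it. Let $V$ be the matrix at that time, so $\|x\|_{V^{-1}}\le1$. For each earlier exploration, define the deterministic coefficient $c_k=w_kx^\top V^{-1}x_k$. Since $V\succeq V_k$ and $\kappa_kw_k\le\gamma$,

$$\kappa_k|c_k|\le\kappa_kw_k\|x_k\|_{V_k^{-1}}=\gamma,\qquad\sum_k\kappa_kc_k^2\le\gamma\sum_kw_k(x^\top V^{-1}x_k)^2\le\gamma.\tag{10}$$

The definition of $\widehat\Theta$ gives

$$\langle x,\widehat\Theta-\Theta^\star\rangle=\sum_kc_k(\mathbb E_{k-1}Y_k-u_k)+\sum_kc_k(Y_k-\mathbb E_{k-1}Y_k)-\lambda x^\top V^{-1}\Theta^\star.$$

We bound the three terms in absolute value, using Lemma A.2 and (10).

- The first is at most $\gamma\sum_kH_k^2$, which is at most $\eta/2$ under (9).
- Write the second as $\sqrt\gamma\sum_k\xi_k$. The $\xi_k$ are martingale differences with $|\xi_k|\le\sqrt\gamma\le1$. Under (9), $\sum_k\mathbb E_{k-1}\xi_k^2\le2+2\gamma\sum_kH_k^2\le3$. Applying (8) to both signs bounds this term by $(\iota+3)\sqrt\gamma$, outside a further event of probability $2e^{-\iota}$.
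- The third is at most $\sqrt\lambda\|\Theta^\star\|_2\le\sqrt\gamma$.

The total is at most $\eta/2+2\iota\sqrt\gamma\le\eta$. A union bound over at most $TK^2$ choices of request and feature proves (a).

**(b)** Exploration $k$ multiplies $\det V$ by

$$1+w_k\|x_k\|_{V_k^{-1}}^2\ge1+\gamma/\kappa_k\ge e^{\gamma/(2\kappa_k)}.$$

By (1) and $w_k\le1$, we always have $V\preceq(\lambda+TM^2/S^2)I$. Therefore

$$\sum_k\frac1{\kappa_k}\le\frac{2D}{\gamma}\log\Big(1+\frac{KTM^2}{\gamma}\Big).$$

Each valid request has $e^{-h}\le4(3+M)/\kappa$. Substituting (4) proves (b). $\square$

## B Regret Analysis

Rule (6) involves no feedback. The set of rounds sent to Algorithm 1 is therefore deterministic under both protocols.

### B.1 Elimination

**Lemma B.1.** *Let $n_\ell$ count the explorations of level $\ell$. With probability at least $1-J(1+2TK^2)e^{-\iota}$, all requests are valid and the rounds of Algorithm 1 have total regret at most*

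$$4\sqrt{DT}+4M\sum_{\ell\le J}\eta_\ell n_\ell.\tag{11}$$

*Proof.* An accurate answer at level $\ell$ estimates every score difference in $\mathcal A$ to within $2\eta_\ell$. If $\mathcal A$ contains an optimal arm, that arm survives, and every survivor has gap at most $4\eta_\ell\le2$. Consequently, if all answers below level $\ell$ are accurate, all requests to level $\ell$ are valid. This follows from (1) for requests that use $h_t$, and from the gap bound for those that use $2$.

Generate the responses from independent uniform variables $U_{t,\ell}$, using $U_{t,\ell}$ if level $\ell$ explores in round $t$. No level is affected by a higher one. Thus the variables of the levels below $\ell$, over all $T$ rounds, determine both the accuracy of those levels and the entire request sequence of level $\ell$.

Condition on these variables. If the lower levels are accurate, level $\ell$ receives a fixed valid sequence and has fresh randomness, so Lemma 3.1(a) applies. Summing over the first inaccurate level shows that all answers are accurate with the stated probability.

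On this event, an exploration costs at most $2M=4M\eta_1$ at level 1, and at most $4\eta_{\ell-1}\le4M\eta_\ell$ at level $\ell\ge2$. Every other round costs at most $4\eta_J\le4\sqrt{D/T}$. $\square$

### B.2 The fallback rule

Let $m$ be the number of fallback rounds and put $\Phi=K\sqrt{dm}$. The first round satisfies (6), so $m\ge1$.

**Lemma B.2.** *Equation (7) has a solution. With probability at least $1-2e^{-\iota}$, the fallback rounds have total regret at most $6M\iota\Phi$.*

*Proof.* Consider the $k$th fallback round, say round $t$, and write $\epsilon=\epsilon_k$. Map a probability vector $\pi$ to the vector with entries $\epsilon/(\nu-(G\pi)_i)$, where $\nu>\max_i(G\pi)_i$ is the unique number making them sum to one. The number $\nu$ is 1-Lipschitz in $G\pi$ for the maximum norm, so the map is continuous.

By Brouwer's theorem, a continuous self-map of the simplex has a fixed point. Here the fixed point is positive and satisfies $(G\pi)_i+\epsilon/\pi_i=\nu$. The matrix $G$ is skew-symmetric because $\sigma(-u)=1-\sigma(u)$. Multiplying by $\pi_i$ and summing therefore gives $\nu=K\epsilon$, which is (7).

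Let $i$ be an optimal arm, let $G^\star_{ij}=\sigma(s_{t,i}-s_{t,j})-\frac12$, and let $r_k\in[0,M]$ be the regret of the round. Concavity and $\sigma(M)-\frac12\ge\frac13$ give $\Delta\le3M(\sigma(\Delta)-\frac12)$ for $\Delta\in[0,M]$. Hence

$$\begin{aligned}\frac{\mathbb E_{k-1}r_k}{3M}\le\sum_j\pi_jG^\star_{ij}&\le(G\pi)_i+\frac{\epsilon}{\pi_i}+\frac1{4\epsilon}\sum_j\pi_i\pi_j(G^\star_{ij}-G_{ij})^2\\&\le K\epsilon+\frac{\mathbb E_{k-1}H^2(p_k,q_k)}{4\epsilon}.\end{aligned}$$

The second inequality is AM–GM. The third uses (7), the bound $(p-q)^2\le H^2(p,q)$, and the fact that $(i,j)$ is played with probability $\pi_i\pi_j$.

Now sum over $k$. Since $\sum_kK\epsilon_k\le2\Phi$ and $\epsilon_k\ge\epsilon_m=D/\Phi$, Lemma A.1 gives $\sum_k\mathbb E_{k-1}r_k\le3M(2+\iota)\Phi$. By (8) with $\xi_k=(r_k-\mathbb E_{k-1}r_k)/(M\sqrt m)$, the realized sum exceeds this by at most $M(1+\iota)\sqrt m$. Each of these two steps fails with probability at most $e^{-\iota}$. As $\iota>4$, the total is at most $6M\iota\Phi$. $\square$

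### B.3 Proof of Theorem 3.2

Since $J(1+2TK^2)+2\le3T^2K^2$, the events of Lemmas B.1 and B.2 hold together with probability at least $1-\delta$. We work on these events and bound the terms $\eta_\ell n_\ell$ in (11).

**Pointwise feedback.** Fix a level with tolerance $\eta$ and $n\ge1$ explorations. Let $W$ be the sum of $e^{-h_t}$ over these rounds, and put $\zeta=(2CT/n)^{1/\rho}$. By (2), at least $n/2$ of them have $e^{h_t}<\zeta$, so $W\ge n/(2\zeta)$. With $\tau=\rho/(1+\rho)$, this rearranges to $n\le2(CT)^{1-\tau}W^\tau$. Lemma 3.1(b) and $\eta\le1$ now give

$$\eta n\le\widetilde O\big(T^{1-\tau}D^\tau\eta^{1-2\tau}+T^{1-\tau}D^{2\tau}\big).$$

If $\tau\le\frac12$, the first term is at most the second. If $\tau>\frac12$, it is at most $2\sqrt{DT}$, because $\eta\ge\frac12\sqrt{D/T}$. Summing over the $J$ levels in (11) yields

$$\mathrm{Reg}_{\rm pt}(T)\le\widetilde O\Big(\sqrt{DT}+D^{\frac{2\rho}{1+\rho}}T^{\frac1{1+\rho}}\Big).$$

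**Pairwise feedback.** Every round sent to Algorithm 1 violates (6), and hence satisfies

$$D^2\le D^2e^{h_t}<K\sqrt{d(m+1)}\le2\Phi.$$

If there is such a round, Lemma 3.1(b) gives

$$n_1\le\frac{2\Phi}{D^2}\,\widetilde O(D^2)=\widetilde O(\Phi).$$

Levels $\ell\ge2$ use $h=2$, so the same lemma gives

$$\eta_\ell n_\ell\le\widetilde O(D/\eta_\ell+D^2)\le\widetilde O(\sqrt{DT}+\Phi).$$

If there is no such round, all $n_\ell$ vanish. In either case, (11) and Lemma B.2 give $\mathrm{Reg}_{\rm pr}(T)\le\widetilde O(\sqrt{DT}+\Phi)$.

It remains to bound $\Phi$. At least $m/2$ fallback rounds have index $k\ge m/2$, and by (6) each of them has $e^{h_t}\ge\Phi/(2D^2)$. Thus (2) gives

$$\Phi^2=dK^2m\le2CT\,dK^2\,(2D^2/\Phi)^\rho.$$

Solving for $\Phi$ and substituting $D=dK$,

$$\Phi\le2\,d^{\frac{2\rho+1}{2+\rho}}K^{\frac{2\rho+2}{2+\rho}}(CT)^{\frac1{2+\rho}}.$$

This proves the pairwise bound. $\square$
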